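\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\thispagestyle{empty}
\noindent
{\bf\Large A dimension-free stability theorem for gaussian\\[1mm] distributions in $\R^n$}
\vspace{0.6cm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract.} Suppose that a probability measure in $\R^n$ has gaussian projections on $N\ge2$ distinct subspaces of dimension $n-1$, and let $\Sigma$ be its covariance matrix. We prove that its quadratic Wasserstein distance from the gaussian measure with the same mean and covariance is at most $C\sqrt{\|\Sigma\|/N}$, where $\|\Sigma\|$ is the operator norm. The constant $C$ depends neither on the dimension nor on the position of the subspaces. An explicit perturbation of the gaussian density shows that, for a bound valid for all such families of subspaces, the order $N^{-1/2}$ is optimal in every dimension $n\ge2$.}

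\vspace{0.4cm}
\noindent
{\small AMS 2020 subject classification: primary, 60E10, 62E10; secondary, 49Q22, 44A12}

\section{Introduction}

B.G. Manjunath and K.R. Parthasarathy \cite{mp}, extending results of G.G. Hamedani and M.N. Tata \cite{ht} and of Y. Shao and M. Zhou \cite{sz}, proved that gaussian projections on infinitely many $(n-1)$--dimensional subspaces force a probability measure in $\R^n$ to be gaussian. They also showed that no finite family of subspaces has this effect. It is then natural to ask how far from gaussian a measure with $N$ such projections can be.

General uniqueness theorems for projections are due to C. B\'elisle, J.-C. Mass\'e and T. Ransford \cite{bmr} and to J.A. Cuesta-Albertos, R. Fraiman and T. Ransford \cite{cfr}. The closest quantitative work known to us is that of L.A. Khalfin and L.B. Klebanov \cite{kk} and of L.B. Klebanov and S.T. Rachev \cite{kr}, who compare smoothed densities and characteristic functions of measures with finitely many common marginals. Bounds for the Wasserstein distance in terms of errors in one-dimensional projections are given by S.G. Bobkov and F. G\"otze \cite{bg} when all directions are observed, and by A. Cholaquidis \cite{ch} for compactly supported measures and certain infinite sets of directions. These Wasserstein bounds depend on the dimension.

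The usual way to exploit $N$ common projections is to deduce that the moments of degree less than $N$ agree. This information alone cannot give a bound free of the dimension. For example, the $n$-fold product of the $N$-point Gauss--Hermite quadrature measure has the standard gaussian moments of all degrees less than $2N$, while its quadratic Wasserstein distance from the standard gaussian measure is proportional to $\sqrt n$.

Our main result, Theorem \ref{main}, is that gaussian projections on $N\ge2$ distinct $(n-1)$--dimensional subspaces nevertheless imply
\[
W_2(\mu,\gamma_\mu)\le C\sqrt{\|\Sigma\|/N},
\]
where $\gamma_\mu$ is the gaussian measure with the mean and the covariance $\Sigma$ of $\mu$, and $C$ is an absolute constant. The subspaces may be arbitrarily close to one another, and nothing else is assumed about $\mu$. Letting $N\to\infty$ gives the characterization in \cite{mp}. The estimate also passes to separable Hilbert spaces.

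We begin, in Section 2, with examples. For every family of $N$ subspaces we construct a positive analytic density with standard gaussian projections on them, at distance at least $1/(8N)$ from the standard gaussian measure. If the normals lie within $60^\circ$ of a common axis, the distance can be made at least $1/(16\sqrt N)$. Thus the rate in the main theorem is attained in every dimension $n\geq 2$. We do not determine the exact order for each individual family.

The construction follows the idea in \cite{mp} of perturbing the characteristic function by a multiple of a product of linear forms. The proof of the main theorem, in Section 3, uses J. Nash's method of differential inequalities \cite{na} and the interpolation along the Ornstein--Uhlenbeck flow of F. Otto and C. Villani \cite{ov}. Its central step is an inequality of Nash type whose constant improves linearly with $N$. We obtain it by comparing a count of the zeros of a Laplace transform with a lower bound forced by the positivity of the measure.

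\section{An oscillating perturbation of the gaussian density}

Throughout, $n\ge2$ and $S_1,\dots,S_N$ are distinct $(n-1)$--dimensional subspaces of $\R^n$ with unit normals $a_1,\dots,a_N$. Gaussian measures are allowed to be degenerate. We write $\gamma_n$ for the standard gaussian measure and also for its density. The product $z\cdot w=\sum z_iw_i$ is bilinear on $\mathbb C^n$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $(\E|X-X'|^p)^{1/p}$ over pairs $X,X'$ with laws $\mu,\nu$. For every $1$-Lipschitz function $g$ we have $\int g\,d(\mu-\nu)\le W_1(\mu,\nu)\le W_2(\mu,\nu)$.

Fix a unit vector $v$ lying in none of the $S_j$ and put
\begin{equation}\label{lam}
\lambda=2\Big(\sum_{j=1}^N\frac1{(a_j\cdot v)^2}\Big)^{1/2},\qquad
u_j=\frac{a_j}{\lambda\,a_j\cdot v},\qquad \Gamma=\sum_{j=1}^Nu_ju_j^T .
\end{equation}
Then $\lambda\ge2$ and $\tr\Gamma=1/4$. Consider the entire function
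\[
\Psi(z)=e^{-\frac12z\cdot(I-\Gamma)z}\prod_{j=1}^N(1+u_j\cdot z)\,e^{-u_j\cdot z}.
\]
For complex $w$ we have $|(1+w)e^{-w}|^2=(1+2\re w+|w|^2)e^{-2\re w}\le e^{|w|^2}$. Hence
\begin{equation}\label{psi}
|\Psi(\xi+i\eta)|\le\exp\Big(-\tfrac12\,\xi\cdot(I-2\Gamma)\xi+\tfrac12|\eta|^2\Big),\qquad\xi,\eta\in\R^n .
\end{equation}
Let $\psi(x)=(2\pi)^{-n}\int e^{-i\xi\cdot x}\Psi(\xi)\,d\xi$. By (\ref{psi}) we may move the contour from $\R^n$ to $\R^n-ix$. Since $\det(I-2\Gamma)\ge1-2\tr\Gamma=1/2$, this gives
\[
|\psi(x)|\le\det(I-2\Gamma)^{-1/2}\gamma_n(x)\le\sqrt2\,\gamma_n(x).
\]
Therefore the function
\begin{equation}\label{dens}
p(x)=\gamma_n(x)+\tfrac23\re\big(e^{-i\lambda v\cdot x}\psi(x)\big)
\end{equation}
satisfies $0<p<2\gamma_n$. It is real analytic because $\Psi$ has gaussian decay on $\R^n$. This leads to the following theorem.

\begin{theo}\label{lower}
The function $p$ in (\ref{dens}) is the density of a probability measure $\mu$ whose projection on each $S_j$ is standard gaussian, and
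\[
W_1(\mu,\gamma_n)\ge\frac18\Big(\sum_{j=1}^N\frac1{(a_j\cdot v)^2}\Big)^{-1/2},\qquad
\int|p-\gamma_n|\,dx\ge\frac14 .
\]
If $N\ge3$, then $\mu$ has mean $0$ and covariance $I$.
\end{theo}

\begin{proof}
As $\Psi$ is real on $\R^n$,
\[
\int e^{i\xi\cdot x}p(x)\,dx=e^{-\frac12|\xi|^2}+\tfrac13\big\{\Psi(\xi-\lambda v)+\Psi(-\xi-\lambda v)\big\}.
\]
Since $\lambda u_j\cdot v=1$, both terms in braces contain the factor $\prod_j(u_j\cdot\xi)$. They vanish on every $S_j$, and to order at least $N$ at the origin. This proves the statements about total mass, projections and moments. By (\ref{psi}), $|\Psi(-2\lambda v)|\le e^{-\lambda^2}\le e^{-4}$. Taking $\xi=\lambda v$ we get
\[
\int\cos(\lambda v\cdot x)\,d(\mu-\gamma_n)\ge\tfrac13(1-e^{-4})\ge\tfrac14 .
\]
The integrand is $\lambda$-Lipschitz and bounded by $1$, so both inequalities follow.
\end{proof}

\begin{coro}\label{cor}
For every family $S_1,\dots,S_N$ there is a probability measure $\mu$ with a positive analytic density and standard gaussian projections on all the $S_j$ such that $W_1(\mu,\gamma_n)\ge1/(8N)$. If some unit vector $v$ satisfies $|a_j\cdot v|\ge\kappa>0$ for all $j$, there is such a measure with $W_1(\mu,\gamma_n)\ge\kappa/(8\sqrt N)$.
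\end{coro}

\begin{proof}
The second statement is immediate. The first follows from the strong polarization inequality of \'A.D. Mart\'{\i}nez and O. Ortega-Moreno \cite{mo} (see also \cite[Corollary 3]{am}): for any unit vectors $a_1,\dots,a_N$ there is a unit vector $v$ with $\sum_j(a_j\cdot v)^{-2}\le N^2$.
\end{proof}

\begin{remark}
By the second inequality in Theorem \ref{lower}, no bound tending to zero with $1/N$ can hold in total variation. A phenomenon of this kind is familiar in tomography \cite{gkrs}, and it is the reason for using a transport distance.
\end{remark}

\begin{remark}
If $\lambda\ge13$, the measure in Theorem \ref{lower} satisfies $W_1(\mu,\nu)\ge1/(8\lambda)$ for \emph{every} gaussian measure $\nu$. Let $v\cdot x$ have mean $m$ and variance $\sigma^2$ under $\nu$. If $\sigma\ge3/\lambda$, then $\int\cos(\lambda v\cdot x)\,d\nu<1/8$ and the same test function works. Otherwise use $|v\cdot x-m|$. Its mean is less than $3/\lambda$ under $\nu$, and at least $1/4$ under $\mu$, since under $\mu$ the density of $v\cdot x$ is bounded by $1$.
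\end{remark}

\section{A stable characterization of gaussian distributions in $\R^n$}

We now show that the order $N^{-1/2}$ in Corollary \ref{cor} is the largest that can occur.

\begin{theo}\label{main}
There is an absolute constant $C$ with the following property. Let $n,N\ge2$ and let $\mu$ be a probability measure in $\R^n$ with gaussian projections on $N$ distinct $(n-1)$--dimensional subspaces. Then $\mu$ has a covariance matrix $\Sigma$, and the gaussian measure $\gamma_\mu$ with the same mean and covariance as $\mu$ satisfies
\[
W_2(\mu,\gamma_\mu)\le C\sqrt{\frac{\|\Sigma\|}{N}} .
\]
\end{theo}

The proof needs some preparation and four lemmas. The letters $c,C$ denote positive absolute constants which may change from line to line.

Let $X$ have law $\mu$. Since $S_1+S_2=\R^n$, every linear functional of $X$ is a sum of two normal variables. Thus, as observed in \cite{mp}, the Laplace transform of $\mu$ is entire. We may suppose that $\E X=0$. The measures $\mu$ and $\gamma_\mu$ have the same projection on each $S_j$, and both are carried by the range $V$ of $\Sigma$. If some $a_j\notin V$, the projection on $S_j$ is injective on $V$, so $\mu=\gamma_\mu$. Otherwise $\dim V\ge2$, and the $V$-valued vector $\Sigma^{-1/2}X$ has identity covariance and gaussian projections on the $N$ distinct hyperplanes of $V$ orthogonal to the vectors $\Sigma^{-1/2}a_j$. The map $\Sigma^{1/2}$ multiplies distances by at most $\|\Sigma\|^{1/2}$. So we assume from now on that $\Sigma=I$ and $\gamma_\mu=\gamma_n$.

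Choose coordinates with $a_1=e_1$. Write $x=(t,y)\in\R\times\R^{n-1}$ and $X=(T,Y)$, so that $Y$ has law $\gamma_{n-1}$. For any other vector $w$ write $w=(w_1,w')$. Replacing $T$ by an independent standard normal variable shows that $W_2(\mu,\gamma_n)\le\sqrt2$. Hence \emph{we may assume that $N$ exceeds any given absolute constant}.

Put
\[
\theta=\max_j|a_j'|>0,\qquad\delta=\min(1,2\theta).
\]
Some $a_j$ has the form $(\beta,\theta w)$ with $|w|=1$, and the unit vector $(\theta,-\beta w)$ lies in $S_j$. So $\theta T=(\theta T-\beta w\cdot Y)+\beta w\cdot Y$ is a sum of two centred normal variables of variance at most $1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{subg}
\E e^{u\theta T}\le e^{2u^2},\qquad u\in\R .
\end{equation}
Also, the polynomial $\xi\mapsto\int(\xi\cdot x)^k\,d(\mu-\gamma_n)$ is divisible by the $N$ pairwise nonproportional forms $a_j\cdot\xi$. This gives the familiar fact that
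\begin{equation}\label{mom}
\mu\text{ and }\gamma_n\text{ have the same moments of every degree less than }N .
\end{equation}

For $s>0$ let $\mu_s$ be the law of $(T_s,Y_s)=e^{-s}X+\sqrt{1-e^{-2s}}\,G$, where $G$ is standard gaussian and independent of $X$. Its projections on the $S_j$ are standard gaussian, so (\ref{subg}) and (\ref{mom}) hold for $\mu_s$ too. We take densities with respect to
\[
\omega(dx)=dt\,\gamma_{n-1}(dy),
\]
and write $\|\cdot\|$ for the norm in $L^2(\omega)$. Let $f_s$ be the smooth density of $\mu_s$, let $\varphi=(2\pi)^{-1/2}e^{-t^2/2}$ be that of $\gamma_n$, and put $h_s=f_s-\varphi$. The function $f_s(\cdot,y)$ is the conditional density of $T_s$ given $Y_s=y$, and is a mixture of normal densities of variance $1-e^{-2s}$. Hence $f_s\in L^2(\omega)$ for all $s>0$, and for $0<s\le1$,
\begin{equation}\label{apr}
\int f_s\,dt=1,\qquad f_s\le s^{-1/2},\qquad\int f_s^2\,dt\le s^{-1/2},\qquad h_s^2\le s^{-1/2}(f_s+\varphi).
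\end{equation}
Note also that $\|\varphi\|\le1$ and $\|h_s\|^2\le\|f_s\|^2+1$.

\begin{lemma}\label{gap}
Let $k=\lfloor N/4\rfloor$ and $s>0$. For $g_s=f_s$ and for $g_s=h_s$, the norm $\|\nabla g_s\|$ is finite and
\begin{equation}\label{energy}
\frac d{ds}\|g_s\|^2=\|g_s\|^2-2\|\nabla g_s\|^2 .
\end{equation}
Moreover $\|\nabla h_s\|^2\ge e^{-4}k\,(\|h_s\|^2-e^{-k})$.
\end{lemma}

\begin{proof}
Let $H_\alpha$ be the orthonormal Hermite polynomials in $L^2(\gamma_{n-1})$, and put $\widehat g(\tau,\alpha)=\int e^{i\tau t}H_\alpha(y)g\,d\omega$. Then
\[
\|g\|^2=\frac1{2\pi}\sum_\alpha\int|\widehat g|^2d\tau,\qquad
\|\nabla g\|^2=\frac1{2\pi}\sum_\alpha\int(\tau^2+|\alpha|)|\widehat g|^2d\tau .
\]
Let $\widehat g_0$ be the corresponding transform of $\mu$ or of $\mu-\gamma_n$. We have $\widehat g_s(\tau,\alpha)=e^{-s|\alpha|-(1-e^{-2s})\tau^2/2}\,\widehat g_0(e^{-s}\tau,\alpha)$, whence
\[
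\|g_s\|^2=\frac{e^s}{2\pi}\sum_\alpha\int e^{-2s|\alpha|-(e^{2s}-1)\tau^2}|\widehat g_0(\tau,\alpha)|^2d\tau .
\]
This is finite for every $s>0$, so we may differentiate under the sum and the integral. The first two assertions follow.

Let $P(y)$ be a complex polynomial of degree at most $k$ and of norm $1$ in $L^2(\gamma_{n-1})$, and let $|\tau|\le e^{-2}\sqrt k$. By (\ref{mom}), the terms of degree less than $k$ in the Taylor expansion of $e^{i\tau t}$ contribute nothing to the integral below. Applying the Cauchy--Schwarz inequality and (\ref{mom}) to the remainder gives
\[
\Big|\int e^{i\tau t}P(y)h_s\,d\omega\Big|\le2\frac{|\tau|^k}{k!}\sqrt{(2k-1)!!}\le2\Big(\frac{e|\tau|}{\sqrt k}\Big)^k\le2e^{-k}.
\]
Thus $\sum_{|\alpha|\le k}|\widehat h_s(\tau,\alpha)|^2\le4e^{-2k}$ for these $\tau$. The region $|\alpha|\le k$, $|\tau|\le e^{-2}\sqrt k$ therefore contributes at most $e^{-k}$ to $\|h_s\|^2$. Outside it, $\tau^2+|\alpha|\ge e^{-4}k$.
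\end{proof}

Next we choose a direction transversal to many of the subspaces. The argument is the semidefinite relaxation with gaussian rounding that is used for products of linear forms in \cite{aggs,yp}.

\begin{lemma}\label{dir}
There are a unit vector $v$ and a set $J$ of at least $N/2$ indices such that $a_j\cdot v\ne0$ for $j\in J$, and the vectors $b_j=a_j/(a_j\cdot v)$ satisfy
\begin{equation}\label{frame}
\frac1{|J|}\sum_{j\in J}(b_j\cdot w)^2\le256\,|w|^2,\qquad w\in\R^n .
\end{equation}
If $\delta<1$, they can be chosen so that also $|b_j'|\le\delta$ for all $j\in J$.
\end{lemma}

\begin{proof}
If $\delta<1$, take $v=e_1$ and all the indices. Then $|a_j\cdot v|\ge1/2$, and both assertions follow.

Otherwise let $B$ maximize $\prod_j a_j\cdot Ba_j$ among positive semidefinite matrices of trace $1$. The maximum is positive. For a unit vector $w$, differentiation of the logarithm along the segment from $B$ to $ww^T$ gives
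\[
\sum_{j=1}^N\frac{(a_j\cdot w)^2}{a_j\cdot Ba_j}\le N .
\]
Let $U$ be a centred gaussian vector with covariance $B$. For each $j$, the event $(a_j\cdot U)^2<a_j\cdot Ba_j/64$ has probability at most $1/8$. So the probability that more than $N/2$ of these events occur is at most $1/4$. The probability that $|U|^2>2$ is at most $1/2$. Choose a value of $U$ for which neither happens and put $v=U/|U|$. Then $(a_j\cdot v)^2\ge a_j\cdot Ba_j/128$ on a set $J$ of at least $N/2$ indices, and (\ref{frame}) follows.
\end{proof}

Fix these $v$, $J$ and $b_j$. The $b_j$ are distinct and $b_j\cdot v=1$. In the next two lemmas we also fix $s\in[N^{-2},1]$ and write $f=f_s$, $h=h_s$. Thus $s^{-1/2}$ may be replaced by $N$ in (\ref{apr}).

We use a variant of the Bargmann transform \cite{ba}. Put $\cL g(z)=\int e^{z\cdot x}g\,d\omega$. The functions $\cL f$ and $\cL h$ are entire, and
\begin{equation}\label{van}
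\cL h(z)=0\quad\text{whenever } b_j\cdot z=0\text{ for some }j\in J .
\end{equation}
Let $\Lambda$ be the product measure on the points $z=\eta+i\xi$ with $\eta=(0,\eta')$, under which $\eta'$ is centred gaussian with covariance $I/4$ and $\xi\in\R^n$ carries the measure $(2\pi)^{-(n+1)/2}d\xi$. Let $G'$ have law $\gamma_{n-1}$. For $F\ge0$, completing the square gives
\[
\E_{\eta'}\big[e^{2\eta'\cdot y}F(\eta')\big]=e^{|y|^2/2}\,\E F\Big(\frac{y+G'}2\Big).
\]
Plancherel's theorem in $\xi$, followed by this identity, yields
\begin{equation}\label{pl}
\int\Big|\int e^{z\cdot x}g(x,\eta')\,\omega(dx)\Big|^2\Lambda(dz)=\int\E\Big|g\Big(x,\frac{y+G'}2\Big)\Big|^2\omega(dx)
\end{equation}
whenever the inner integrals on the left converge absolutely. In particular, $\int|\cL g|^2d\Lambda=\|g\|^2$.

The following lemma says that little of the mass of $|\cL h|^2\Lambda$ lies close to many of the hyperplanes in (\ref{van}) at once.

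\begin{lemma}\label{zeros}
For every $r\ge1$,
\[
\sum_{j\in J}\int e^{-|b_j\cdot z|^2/r^2}|\cL h|^2d\Lambda\le Cr^2\|h\|^2+CN^3e^{-r^2}.
\]
\end{lemma}

\begin{proof}
Let $A\ge16$ be an absolute constant, to be chosen below. For $\rho\ge1$ let $E_\rho$ be the set of $z$ such that $|b_j\cdot z|\le\rho$ for at least $A\rho^2$ indices $j\in J$. We claim that
\begin{equation}\label{claim}
\int_{E_\rho}|\cL h|^2d\Lambda\le CN^2e^{-\rho^2}.
\end{equation}
This implies the lemma. Indeed, outside $\bigcup_{l\ge1}E_{lr}$ we have
\[
\sum_{j\in J}e^{-|b_j\cdot z|^2/r^2}\le\sum_{l\ge1}Al^2r^2e^{-(l-1)^2}\le Cr^2,
\]
and on that union we bound the sum by $N$ and use (\ref{claim}).

To prove (\ref{claim}) we may suppose that $A\rho^2\le N$, since otherwise $E_\rho$ is empty. Put $m=\lfloor A\rho^2/8\rfloor$. Then $m\ge A\rho^2/16\ge\rho^2$ and $4(m+2)<N$.

If $\delta=1$, let $E'=\emptyset$. If $\delta<1$, let $E'$ be the set where $|b_j\cdot\eta|>\delta\rho$ for some $j\in J$. In the latter case $b_j'\cdot(Y+G')/2$, with $G'$ independent of $Y$, is normal with variance at most $\delta^2/2$. Since $\int h^2dt\le2N$, (\ref{pl}) gives
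\begin{equation}\label{exc}
\int_{E'}|\cL h|^2d\Lambda\le4N^2e^{-\rho^2}.
\end{equation}

Consider the entire function of one variable
\[
q_z(\zeta)=e^{-2\zeta v\cdot\eta}\,\cL h(z+\zeta v)=\int e^{z\cdot x}e^{\zeta v\cdot(x-2\eta)}h\,d\omega
\]
and the rectangle $\mathcal R=[-\delta\rho,\delta\rho]+i[-\rho,\rho]$. By (\ref{van}), $q_z$ vanishes at the points $-b_j\cdot z$, which are distinct for $\Lambda$-almost every $z$. For almost every $z\in E_\rho\setminus E'$ it therefore has $m$ distinct zeros $\zeta_1,\dots,\zeta_m$ in $\mathcal R$, each of modulus at most $\rho$. The divided difference of $q_z$ at $0,\zeta_1,\dots,\zeta_m$ equals $q_z(0)/\prod_l(-\zeta_l)$. By the Hermite--Genocchi formula it also equals $1/m!$ times an average of $q_z^{(m)}$ over the convex hull of these points. Hence
\[
|\cL h(z)|=|q_z(0)|\le\frac{\rho^m}{m!}\sup_{\mathcal R}|q_z^{(m)}| .
\]
On an interval of length $\ell$ one has $\sup|g|\le\avg(|g|+\ell|g'|)$, where $\avg$ is the mean value. Applied in both directions, this gives $\sup_{\mathcal R}|g|\le\avg_{\mathcal R}(|g|+4\rho|g'|+4\rho^2|g''|)$ for entire $g$, however small $\delta$ is. Thus, almost everywhere on $E_\rho\setminus E'$,
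\begin{equation}\label{point}
|\cL h(z)|^2\le\frac C{(m!)^2}\sum_{k=m}^{m+2}\rho^{2k}\avg_{\mathcal R}|q_z^{(k)}|^2 .
\end{equation}

Fix $\zeta\in\mathcal R$ and $k\in\{m,m+1,m+2\}$, and put $W=v_1t-v'\cdot G'$. By (\ref{pl}) and (\ref{apr}),
\[
\int|q_z^{(k)}(\zeta)|^2\Lambda(dz)\le N\int\E\big[W^{2k}e^{2W\re\zeta}\big]\,d(\mu_s+\gamma_n).
\]
Let $x$ have either of the laws $\mu_s$, $\gamma_n$, independently of $G'$. Since $4k<N$, (\ref{mom}) shows that $W^{4k}$ has mean $(4k-1)!!\le(2k)^{2k}$. By (\ref{subg}) and the definition of $\delta$, the mean of $e^{u\delta W}$ is at most $e^{8u^2}$ for real $u$. As $|4\re\zeta|\le4\delta\rho$, the Cauchy--Schwarz inequality gives
\[
\int|q_z^{(k)}(\zeta)|^2\Lambda(dz)\le2N(2k)^ke^{64\rho^2}.
\]
Since $k\le3m$ and $\rho^2\le m$, we have $(2k\rho^2)^k\le(6m\rho^2)^m(6m^2)^2\le(Cm\rho^2)^m$. Integration of (\ref{point}) now yields
\[
\int_{E_\rho\setminus E'}|\cL h|^2d\Lambda\le CN\Big(\frac{C\rho^2}m\Big)^me^{64\rho^2},
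\]
with $C$ independent of $A$. As $m\ge A\rho^2/16$, a sufficiently large $A$ makes this at most $CNe^{-\rho^2}$. Together with (\ref{exc}) this proves (\ref{claim}).
\end{proof}

The positivity of $f$ works in the opposite direction, forcing part of the mass of $|\cL f|^2\Lambda$ to lie close to the hyperplanes. Comparing the two effects gives the inequality of Nash type.

\begin{lemma}\label{nash}
There are absolute constants $K_0\ge1$ and $c>0$ such that, for $N$ larger than an absolute constant and $s\in[N^{-2},1]$,
\[
\|f_s\|^2\ge K_0\quad\Longrightarrow\quad\|\nabla f_s\|^2\ge cN\|f_s\|^3 .
\]
\end{lemma}

\begin{proof}
Put $K=\|f\|^2$ and define $M\ge1$ by $M^2=\max\{1,\|\nabla f\|^2/(NK)\}$. It suffices to prove that $K\le C_0M^4$ for an absolute constant $C_0\geq 1$. For then $K\ge2C_0$ implies $M>1$, and so $\|\nabla f\|^2=NKM^2\ge C_0^{-1/2}NK^{3/2}$.

Since $K\le N$, we may suppose that $K\ge1$ and $M\le N^{1/4}$. Set
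\[
R=M\sqrt N,\qquad r=\frac{\varepsilon\sqrt N}M,\qquad\sigma_j=|b_j'|,
\]
where $\varepsilon\in(0,1)$ is an absolute constant chosen at the end. The constants $c,C$ in this proof do not depend on $\varepsilon$, although the required lower bound on $N$ does. We have $\varepsilon N^{1/4}\le r\le R$, so we may assume that $r\ge1$ and $N^3e^{-r^2}\le1$.

We first select indices. The nonnegative quadratic form
\[
Z(y)=\frac1{|J|}\sum_{j\in J}\frac{(b_j'\cdot y)^2}{\sigma_j^2+r^2}
\]
has trace at most $1$ and, by (\ref{frame}), eigenvalues at most $256/r^2$. Put $\kappa=r^2/1024$. Diagonalizing $Z$ and using $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$, we get $\int e^{\kappa Z}d\gamma_{n-1}\le e^{2\kappa}$. Hence $\int(Z-3)_+d\gamma_{n-1}\le\kappa^{-1}e^{-\kappa}\le1/N$ for large $N$. Since $\int f^2dt\le N$, it follows that
\[
\int Zf^2d\omega\le3K+1\le4K .
\]
By (\ref{frame}), the mean of $\|b_j\cdot\nabla f\|^2$ over $j\in J$ is at most $256R^2K$. By Markov's inequality there is a set $J'\subset J$ with $|J'|\ge N/4$ such that
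\begin{equation}\label{good}
\|b_j\cdot\nabla f\|^2\le1024R^2K,\qquad\|(b_j'\cdot y)f\|^2\le16(\sigma_j^2+r^2)K,\qquad j\in J'.
\end{equation}

\medskip\noindent
\emph{Case 1: $\sigma_j\ge r$ for some $j\in J'$.} Put $w=b_j'\cdot y/\sigma_j$ and $\tilde x=x-wb_j/\sigma_j$. In the coordinates $(\tilde x,w)$ we have $\omega=\tilde\omega\otimes\gamma_1$, where $\tilde\omega$ is the product of Lebesgue measure on $\R$ and the standard gaussian measure on $(b_j')^\perp\subset\R^{n-1}$. The linear map $x\mapsto\tilde x$ has kernel $\R a_j$, so $\mu_s$ and $\gamma_n$ have the same image under it. Therefore
\[
F(\tilde x):=\int f\,\gamma_1(dw)=\int\varphi\,\gamma_1(dw)\quad\text{a.e.},\qquad\int F^2d\tilde\omega\le\|\varphi\|^2\le1 .
\]
By (\ref{good}), $\|wf\|^2\le32K$, and so $\int_{|w|\le8}f^2d\omega\ge K/2$. For fixed $\tilde x$ we have
\[
\sup_{|w|\le8}f^2\le C\int(f^2+f|\partial_wf|)\,\gamma_1(dw),\qquad\partial_wf=\frac{b_j\cdot\nabla f}{\sigma_j}.
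\]
The Cauchy--Schwarz inequality and (\ref{good}) now give
\[
\frac K2\le\int F\sup_{|w|\le8}f\,d\tilde\omega\le C\big(K+\sqrt K\,\|\partial_wf\|\big)^{1/2}\le C\Big(\frac{KR}r\Big)^{1/2}.
\]
Thus $K\le CR/r=CM^2/\varepsilon$.

\medskip\noindent
\emph{Case 2: $\sigma_j<r$ for all $j\in J'$.} Let $Q=|\cL f|^2\Lambda$, a measure of total mass $K$, and let $j\in J'$. By (\ref{pl}) and (\ref{good}),
\[
\int(b_j\cdot\eta)^2dQ=\tfrac14\big(\|(b_j'\cdot y)f\|^2+\sigma_j^2K\big)\le9r^2K .
\]
Integration by parts gives $(b_j\cdot z)\cL f=\cL\big((b_j'\cdot y)f-b_j\cdot\nabla f\big)$. Hence
\[
\int(b_j\cdot\xi)^2dQ\le\|(b_j'\cdot y)f-b_j\cdot\nabla f\|^2\le CR^2K .
\]
Jensen's inequality for the probability measure $Q/K$ then shows that
\begin{equation}\label{jen}
\int\exp\Big(-\frac{(b_j\cdot\eta)^2}{r^2}-\frac{(b_j\cdot\xi)^2}{R^2}\Big)dQ\ge cK .
\end{equation}
For fixed $\eta$, the function $\xi\mapsto\cL f(\eta+i\xi)$ is the Fourier transform of the nonnegative function $p_\eta(x)=e^{\eta\cdot x}f(x)\gamma_{n-1}(y)\in L^1(dx)\cap L^2(dx)$. For $\rho>0$ we therefore have
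\begin{multline*}
\frac1\rho\int e^{-(b_j\cdot\xi)^2/\rho^2}|\cL f(\eta+i\xi)|^2d\xi\\
=\frac{(2\pi)^n}{2\sqrt\pi}\int_\R e^{-\rho^2u^2/4}\int_{\R^n}p_\eta(x)\,p_\eta(x+ub_j)\,dx\,du ,
\end{multline*}
and the right side decreases as $\rho$ increases. Comparing $\rho=r$ with $\rho=R$, we deduce from (\ref{jen}) that
\[
\int e^{-|b_j\cdot z|^2/r^2}dQ\ge c\,\frac rR\,K .
\]
Sum this over $j\in J'$, use $|\cL f|^2\le2|\cL h|^2+2|\cL\varphi|^2$, and apply Lemma \ref{zeros}. Since $\|h\|^2\le2K$ and $\|\varphi\|\le1$, we obtain $c_1N(r/R)K\le C_1(r^2K+N)$ with absolute constants $0<c_1\le1\le C_1$. In other words,
\[
c_1\varepsilon K\le C_1\varepsilon^2K+C_1M^2 .
\]
Choose $\varepsilon=c_1/(2C_1)$. Then in both cases $K$ is at most an absolute constant times $M^2\le M^4$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $K(s)=\|f_s\|^2$. By (\ref{energy}) and Lemma \ref{nash}, for large $N$ we have $K'\le-cNK^{3/2}$ at every point of $[N^{-2},1]$ where $K\ge K_0$. In particular, $K$ cannot cross the level $K_0$ upwards in this interval. So if $2N^{-2}\le s\le1/N$ and $K(s)>K_0$, the differential inequality holds throughout $[N^{-2},s]$, and integrating it gives $K(s)^{-1/2}\ge cNs$. For $s\le2N^{-2}$ we have $K(s)\le s^{-1/2}\le C(Ns)^{-2}$ by (\ref{apr}). Altogether,
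\begin{equation}\label{short}
K(s)\le C(Ns)^{-2},\qquad0<s\le1/N .
\end{equation}

Next put $u(s)=\|h_s\|^2$ and $k=\lfloor N/4\rfloor$. By (\ref{short}), $u(1/N)\le C$. Lemma \ref{gap} gives $u'\le-e^{-4}k(u-2e^{-k})$ as soon as $k\ge e^4$. Hence
\begin{equation}\label{long}
\|h_s\|^2\le2e^{-k}+Ce^{-cNs}\le Ce^{-cNs},\qquad1/N\le s\le1 .
\end{equation}

We turn these into bounds for the relative entropy $D(s)=\int f_s\log(f_s/\varphi)\,d\omega$ of $\mu_s$ with respect to $\gamma_n$. Since $\E T_s^2=1$, Jensen's inequality gives
\[
D(s)\le\log K(s)+\tfrac12\log(2\pi e).
\]
Where $h_s\le0$ the integrand of $D(s)$ is nonpositive. Where $h_s>0$ it equals
\[
\varphi\log\Big(1+\frac{h_s}\varphi\Big)+h_s\log f_s+h_s\log\frac1\varphi\le h_s+h_s^2+h_s\Big(1+\frac{t^2}2\Big).
\]
Moreover, by two applications of the Cauchy--Schwarz inequality and by (\ref{mom}),
\[
\int|h_s|(1+t^2)\,d\omega\le\Big(\int\frac{|h_s|\,d\omega}{1+t^2}\Big)^{1/2}\Big(\int(1+t^2)^3d(\mu_s+\gamma_n)\Big)^{1/2}\le C\|h_s\|^{1/2}.
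\]
So we also have $D(s)\le\|h_s\|^2+C\|h_s\|^{1/2}$. With (\ref{short}) and (\ref{long}) we conclude that
\begin{equation}\label{ent}
D(s)\le\begin{cases}C+2\log\dfrac1{Ns},&0<s\le1/N,\\[2mm] Ce^{-cNs},&1/N\le s\le1 .\end{cases}
\end{equation}

Finally we use two known facts, whose constants do not depend on $n$. The first is M. Talagrand's inequality \cite{ta}, which gives $W_2(\mu_1,\gamma_n)^2\le2D(1)$. The second concerns the Fisher information $\mathcal I(s)=\int|\nabla\log(f_s/\varphi)|^2d\mu_s$ along the Ornstein--Uhlenbeck flow (see \cite{ov} and \cite[Chapter 11]{ags}): for $0<s<s'$,
\[
W_2(\mu_s,\mu_{s'})\le\int_s^{s'}\sqrt{\mathcal I(\tau)}\,d\tau,\qquad\int_s^{s'}\mathcal I(\tau)\,d\tau=D(s)-D(s').
\]
It follows that $W_2(\mu_s,\mu_{2s})^2\le sD(s)$. Since $W_2(\mu,\mu_s)\to0$ as $s\to0$, the triangle inequality with $s_i=2^{-i}$ gives
\[
W_2(\mu,\gamma_n)\le\sqrt{2D(1)}+\frac1{\sqrt N}\sum_{i\ge1}\sqrt{Ns_i\,D(s_i)} .
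\]
The numbers $Ns_i$ form a geometric progression with ratio $1/2$. By (\ref{ent}) the sum is therefore bounded by an absolute constant, and $\sqrt{2D(1)}\le Ce^{-cN}$. Hence $W_2(\mu,\gamma_n)\le C/\sqrt N$.
\end{proof}

\begin{coro}
Theorem \ref{main} holds, with the same constant, for a Borel probability measure on a separable real Hilbert space that has gaussian projections on $N\ge2$ distinct closed subspaces of codimension one.
\end{coro}

\begin{proof}
The projection on $S_1$ is gaussian and so has a finite second moment, while $a_1\cdot x$ is a sum of two normal variables. Hence $\int|x|^2d\mu<\infty$, the covariance operator is of trace class, and $\gamma_\mu$ exists. Take increasing finite-dimensional subspaces which contain $a_1,\dots,a_N$ and have dense union. Theorem \ref{main} applies to the projections of $\mu$ on these subspaces, whose covariances have norm at most $\|\Sigma\|$. The projections of $\mu$ and $\gamma_\mu$ converge to $\mu$ and $\gamma_\mu$ in $W_2$, so the estimate passes to the limit.
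\end{proof}

\end{document}
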